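\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\row}{\mathbf{r}}
\newcommand{\Ex}{\mathbb{E}}
\allowdisplaybreaks
\begin{document}

\title{On the number of inequalities in explicit linearizations of QUBO with continuous product variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many linear inequalities, bounds included, are needed to linearize a quadratic unconstrained binary optimization problem (QUBO) with $n$ variables and $N$ products. Our models have the original binary variables, one continuous variable for each product, and no other variables. They are required to be precise, that is, to force every product variable to its correct value at every binary point. The standard linearization has $4N$ inequalities, and the aggregation of Punnen and Kaur reduces this to $2N+2n$. We show that the minimum is $\frac43N+O(n)$ when all products are present, and $\frac32N+O(n)$ when the products form any triangle-free graph. The lower bounds allow arbitrary real coefficients. For every graph, aggregation of the standard inequalities can reach $\frac32N+O(n)$ but cannot go below $\frac{22}{15}N$. Thus aggregation alone cannot give a smallest model for large complete graphs.
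\end{abstract}

\section{Introduction}
Let $G=(V,E)$ be a graph on $V=\{1,2,\ldots,n\}$ with $N$ edges and no isolated vertices. A {\it quadratic unconstrained binary optimization problem} (QUBO) with support graph $G$ has the form
\begin{align*}
\text{Maximize}\quad&\sum_{ij\in E}q_{ij}x_ix_j+\sum_{i=1}^nc_ix_i\\
\text{Subject to:}\quad&\x\in\{0,1\}^n,
\end{align*}
where $q_{ij}\neq0$ for $ij\in E$. An {\it explicit linearization} replaces each product $x_ix_j$ by a variable $y_{ij}$. It is {\it precise} if its feasible solutions are exactly the binary vectors $\x$ together with the values $y_{ij}=x_ix_j$. Throughout this paper the variables $y_{ij}$ are continuous and no further variables are allowed.

The standard linearization of Glover and Woolsey~\cite{gw} spends four inequalities on each product. Extending an aggregation from~\cite{gw1,goldman}, Punnen and Kaur~\cite{pk} obtained precise models with only $2n$ general constraints. These models also contain the bounds $0\leq y_{ij}\leq1$, and an example in~\cite{pk} shows that an aggregated model can fail when the upper bounds are dropped. With one variable per edge, their most compact model therefore has $2N+2n$ inequalities. When $N$ is much larger than $n$, almost all of these are bounds, and removing general constraints hardly changes the total.

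One might expect two inequalities per product to be necessary, since each $y_{ij}$ must be held from both sides. On the other hand, counting dimensions gives only about one per product. We show that the answer lies strictly between these values and depends on the triangles of $G$. Table~\ref{tab} summarizes the results. For random graphs of growing average degree, the number of inequalities per product drops from $3/2$ to $4/3$ as the edge probability passes the order $n^{-1/2}$.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{llll}
\toprule
Support graph&Inequalities allowed&Lower bound&Upper bound\\
\midrule
complete&arbitrary&$\frac43N$&$\frac43N+\frac{29}{12}n$\\
triangle-free&arbitrary&$\frac32N$&$\frac32N+\frac94n$\\
any&arbitrary&$\frac43N$&$\frac32N+\frac94n$\\
any&aggregations of the standard ones&$\frac{22}{15}N$&$\frac32N+\frac94n$\\
\bottomrule
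\end{tabular}
\caption{The least number of inequalities in a precise model, bounds on $\y$ included.}
\label{tab}
\end{table}

The lower bounds also apply to those optimality restricted models, in the terminology of~\cite{pk}, in which the correct $\y$ is the unique optimal choice for every fixed binary $\x$. They concern the unconstrained problem. Our constructions remain valid when constraints on $\x$ are added.

Several other measures of the size of a linearization have been studied. Liberti~\cite{liberti} and Mallach~\cite{mallach} save constraints by exploiting linear side constraints, which QUBO does not have. Gupte et al.~\cite{gupte} look for small families of inequalities that give the convex hull of the graph of one bilinear function. Walter~\cite{walter} minimizes the number of linearization variables. Kaibel and Weltge~\cite{kw} prove lower bounds on the number of inequalities in formulations without additional variables, but there all variables are integer. We know of no earlier precise model for general QUBO with fewer than two inequalities per continuous product variable, and of no earlier lower bound beyond the dimension count.

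Our construction starts from the $2n$ constraints of~\cite{pk}. We complement some of the factors so that certain products become mutually exclusive, and then merge their upper bounds. The merged bound is a clique inequality in the conflict graph of a posiform~\cite{bh}, and for three products it is a triangle inequality of Padberg~\cite{pad}. The lower bounds come from estimating the rank of the inequalities that are tight at a random binary point. The bound $\frac43N$ follows quickly in this way. Most of the work goes into the bound $\frac32N$.

\section{Explicit models and their size}
A {\it model} of {\it size} $m$ is a system of linear inequalities
\begin{equation}\label{model}
f_k(\x,\y)\geq0,\qquad k=1,2,\ldots,m,
\end{equation}
with real coefficients, in the variables $\x\in\{0,1\}^n$ and $\y\in\mathbb R^E$. Any bound on a variable $y_e$ must appear in \eqref{model}, and an equation counts as two inequalities. The binary restriction on $\x$ is not counted.

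For binary $\x$, let $P(\x)$ be the set of vectors $\y$ satisfying \eqref{model}, and let $\y(\x)=(x_ix_j)_{ij\in E}$. The model is precise if $P(\x)=\{\y(\x)\}$ for every binary $\x$. We call it a {\it vertex model} if $\y(\x)$ is an extreme point of $P(\x)$ for every binary $\x$. Every precise model is a vertex model. So is every model in which, for each binary $\x$, the vector $\y(\x)$ is the unique maximizer of $\sum_eq_ey_e$ over $P(\x)$. We prove our lower bounds for all vertex models.

The models in~\cite{pk} use separate variables $y_{ij}$ and $y_{ji}$. Substituting one variable for both preserves the properties just defined and does not increase the size. Hence our lower bounds hold for that convention as well.

A {\it literal} is one of the functions $x_i$ and $\bar x_i=1-x_i$, and $\bar a=1-a$ is the complement of a literal $a$. A {\it term} on the edge $ij$ is a product $ab$ of a literal $a$ of $x_i$ and a literal $b$ of $x_j$. Let $[ab]$ be the affine function obtained by expanding $ab$ and replacing $x_ix_j$ by $y_{ij}$. Then
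\begin{equation}\label{ident}
[a\bar b]=a-[ab]\qquad\text{and}\qquad[\bar a\bar b]=1-a-b+[ab].
\end{equation}
The standard linearization GW consists of the $4N$ inequalities $[ab]\geq0$. A model is an {\it aggregation} if each $f_k$ is a nonnegative linear combination of the functions $[ab]$. By \eqref{ident}, the bounds $0\leq x_i\leq1$ and $0\leq y_e\leq1$ are of this form.

Let $\mu(G)$ be the least size of a precise model, and let $\mu_A(G)$ be the least size of a precise aggregation.

\section{Linearization by blocks of exclusive terms}
Choose one term $a_eb_e$ on each edge $e$, and write $s_e$ as an abbreviation for $[a_eb_e]$. A set $S\subseteq E$ is a {\it block} if $\sum_{e\in S}a_eb_e\leq1$ for every binary $\x$. Given a partition $\mathcal S$ of $E$ into blocks, consider the formulation
\begin{align}
\nonumber\text{BL:\quad Maximize}\quad&\sum_{e\in E}q_ey_e+\sum_{i=1}^nc_ix_i\\
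\label{bl1}\text{Subject to:}\quad&s_e\geq0\quad\text{for all }e\in E,\\
\label{bl2}&\sum_{e\in S}s_e\leq1\quad\text{for all }S\in\mathcal S,\\
\nonumber&2\sum_{e:\,\ell\in\{a_e,b_e\}}(\ell-s_e)+\sum_{e:\,\bar\ell\in\{a_e,b_e\}}(1-a_e-b_e+s_e)\geq0\\
\label{bl3}&\hspace{6cm}\text{for all literals }\ell,\\
\nonumber&\x\in\{0,1\}^n.
\end{align}
BL has size $N+|\mathcal S|+2n$. If no literal is complemented and all blocks are single edges, BL is the model GW($\alpha,\gamma+\delta$) of~\cite{pk} with unit multipliers and $y_{ij}=y_{ji}$.

\begin{theorem}\label{valid}
BL is a precise model of QUBO.
\end{theorem}
\begin{proof}
Fix a binary $\x$. The vector $\y(\x)$ satisfies \eqref{bl1} and \eqref{bl2}. It satisfies \eqref{bl3} because, by \eqref{ident}, each summand is the left side of an inequality of GW.

Conversely, let $\y\in P(\x)$. By \eqref{bl1} and \eqref{bl2}, we have $0\leq s_e\leq1$ for all $e$. Add the constraints \eqref{bl3} over the $n$ literals $\ell$ that have value $0$. An edge $e$ appears once for each of its ends. At the end belonging to $a_e$, it contributes $-2s_e$ if $a_e=0$ and $s_e-b_e$ if $a_e=1$. Its total contribution is therefore
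\[
\begin{cases}
2(s_e-1)&\text{if }a_e=b_e=1,\\
-s_e&\text{if }a_e+b_e=1,\\
-4s_e&\text{if }a_e=b_e=0.
\end{cases}
\]
All contributions are nonpositive and their sum is nonnegative, so all are zero. Thus $s_e=a_eb_e$ for every $e$, which is equivalent to $\y=\y(\x)$.
\end{proof}

\subsection{Choosing the blocks}
We use three kinds of blocks.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{lll}
\toprule
Block&Terms&Constraint \eqref{bl2}\\
\midrule
edge $ij$&$x_ix_j$&$y_{ij}\leq1$\\
path $ij,ik$&$x_ix_j,\ \bar x_ix_k$&$y_{ij}+x_k-y_{ik}\leq1$\\
triangle $ijk$&$x_i\bar x_j,\ x_j\bar x_k,\ x_k\bar x_i$&$x_i+x_j+x_k-y_{ij}-y_{jk}-y_{ik}\leq1$\\
\bottomrule
\end{tabular}
\end{center}
Any two terms in the same row contain complementary literals, so these are indeed blocks. The constraint of a path is $[x_i\bar x_j]+[\bar x_i\bar x_k]\geq0$. Hence BL is an aggregation when it uses only edges and paths.

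\begin{theorem}\label{upper}
If $G$ has $\nu$ edge-disjoint triangles, then
\[
\mu(G)\leq\frac{3N-\nu}{2}+\frac{9n}4\qquad\text{and}\qquad\mu_A(G)\leq\frac{3N}2+\frac{9n}4.
\]
\end{theorem}
\begin{proof}
The edges of a connected graph can be partitioned into paths of length two and at most one single edge. This fact goes back to Kotzig~\cite{kotzig}, and we recall the argument. Take a rooted spanning tree and orient the other edges arbitrarily. Working from the leaves to the root, orient the tree edges so that every vertex except possibly the root has even outdegree. Then pair up edges that leave the same vertex.

Take the $\nu$ triangles as blocks and apply this fact to each component of the remaining graph. At most $n/2$ components contain an edge. Hence
\[
|\mathcal S|\leq\nu+\frac{N-3\nu}{2}+\frac n4,
\]
and the first bound follows from Theorem~\ref{valid}. Using no triangles gives the second.
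\end{proof}

\subsection{Linear programming relaxations}
Let $z^*$ be the value of the LP relaxation of GW, which is the roof duality bound~\cite{hhs}. As in~\cite{pk}, this value can be retained by aggregating with optimal dual multipliers. By LP duality there are numbers $w_{ab}\geq0$ such that
\[
z^*-\sum_eq_ey_e-\sum_ic_ix_i=\sum w_{ab}[ab].
\]
After adding the one inequality $\sum w_{ab}[ab]\geq0$, the model BL is still precise and its LP value is at most $z^*$. If it uses only edges and paths, it is still an aggregation and its LP value equals $z^*$. This concerns the initial relaxation only, and not the bounds obtained after branching.

\section{Lower bounds}
From now on $\x$ is uniformly distributed on $\{0,1\}^n$. With an inequality $f(\x,\y)\geq0$ of a vertex model we associate the multilinear polynomial $f(\x)=f(\x,\y(\x))$. It has degree at most two and is nonnegative on $\{0,1\}^n$. Its {\it row} $\row(f)\in\mathbb R^E$ is the vector of its quadratic coefficients, which are also the coefficients of $\y$ in the inequality. The edges $e$ with $\row(f)_e\neq0$ form the {\it graph of $f$}. Put $\zeta(f)=\Pr(f(\x)=0)$.

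Since $\y(\x)$ is an extreme point of $P(\x)$,
\begin{equation}\label{span}
\text{the rows $\row(f_k)$ with $f_k(\x)=0$ span $\mathbb R^E$, for every binary $\x$.}
\end{equation}

\begin{theorem}\label{four}
Every vertex model has size at least $4N/3$.
\end{theorem}
\begin{proof}
Suppose that $\row(f)_{ij}\neq0$, and fix all variables except $x_i$ and $x_j$. The alternating sum of the four resulting values of $f$ is $\row(f)_{ij}$, so one of them is nonzero. Thus $\zeta(f)\leq3/4$. (This is the quadratic case of a standard bound on the zeros of a polynomial; see~\cite{ns}.) By \eqref{span}, at least $N$ functions with nonzero rows vanish at each $\x$. Taking expectations gives $N\leq3m/4$.
\end{proof}

\subsection{Inequalities that are tight at more than half of the points}
To improve on Theorem~\ref{four}, we need the structure of the functions with $\zeta(f)>1/2$.

\begin{lemma}\label{peel}
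Let $f$ be a quadratic polynomial that is nonnegative on $\{0,1\}^n$ and has $\zeta(f)>1/2$. Let $uv$ be an edge of the graph of $f$ that lies in no triangle of that graph. Then $f=\lambda ab+h$, where $\lambda>0$, $ab$ is a term on $uv$, $h$ is nonnegative on $\{0,1\}^n$, and $\row(h)_{uv}=0$.
\end{lemma}
\begin{proof}
After scaling $f$ and, if necessary, complementing $x_u$, we can write
\[
f=x_ux_v+x_uA+x_vB+g,
\]
where $A$, $B$ and $g$ depend only on the other variables, and $A$ and $B$ are affine. Since $uv$ lies in no triangle, $A$ and $B$ have no variable in common. They are therefore independent.

We claim that $A$ or $B$ is constant. Suppose not. Then each takes any given value with probability at most $1/2$. When the other variables are fixed, the four values of $f-g$ are
\[
0,\quad A,\quad B,\quad A+B+1.
\]
Let $2+\varphi(A,B)$ be the number of entries of this list that equal its minimum. As $f\geq0$, only these entries can correspond to zeros of $f$. With $\psi(t)=\Ex\,\varphi(t,B)$, independence gives
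\begin{equation}\label{psi}
4\zeta(f)\leq2+\Ex\,\psi(A).
\end{equation}
From the lists $(0,0,B,B+1)$ and $(0,-1,B,B)$ we obtain
\[
\psi(0)=\Pr(B=0)-\Pr(B<0),\qquad\psi(-1)=\Pr(B=-1)-\Pr(B>-1).
\]
Both numbers are at most $1/2$, and their sum is at most $0$. If $A=t\notin\{0,-1\}$, the first two entries of the list differ, and so do the last two. The minimum is then attained twice for one real value of $B$ and once for all other values. Thus $\psi(t)\leq-1/2$.

It follows that $\psi(t)+\psi(t')\leq0$ whenever $t\neq t'$. Pair the binary points by flipping a variable on which $A$ depends. This shows that $\Ex\,\psi(A)\leq0$, so \eqref{psi} contradicts $\zeta(f)>1/2$. The claim is proved.

By symmetry we may assume that $B$ is constant. Since $\zeta(f)>1/2$, two zeros of $f$ differ only in $x_v$. At these points $x_u+B=0$, so $B\in\{0,-1\}$. If $B=0$, then $f=x_ux_v+f|_{x_v=0}$. If $B=-1$, then $f=\bar x_u\bar x_v+f|_{x_v=1}$. In either case the second summand is nonnegative and does not depend on $x_v$.
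\end{proof}

By a {\it posiform} we mean a linear combination of one or more distinct terms with positive coefficients. A posiform $f$ is {\it heavy} if $\zeta(f)>1/2$. Its {\it excess} is $\varepsilon(f)=\zeta(f)-1/2$.

\begin{lemma}\label{heavy}
Every heavy posiform is of one of the following kinds.
\begin{enumerate}
\item[(i)] A {\em single}: it has one term, and its excess is $1/4$.
\item[(ii)] A {\em pair}: it has two terms on four distinct variables, and its excess is $1/16$.
\item[(iii)] A {\em star}: it has $k\geq2$ terms $ab_1,\ldots,ab_k$, where the $b_i$ are literals of distinct variables, and its excess is $2^{-k-1}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Two terms that contain complementary literals are positive on disjoint quarters of the cube, which is impossible in a heavy posiform. After complementing variables, we may therefore assume that all terms have the form $x_ix_j$. The zeros of $f$ are then the stable sets of its graph.

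The proportion of vertex sets that are stable is $1/2$ for a triangle and for a path with three edges. It is $15/32$ for a path with two edges together with a disjoint edge, and $27/64$ for three disjoint edges. Hence none of these is a subgraph. Only the three listed cases remain, and their excesses follow by counting stable sets.
\end{proof}

\subsection{The expected rank of heavy posiforms}
In this subsection we fix a finite family $\mathcal F$ of heavy posiforms, with repetitions allowed, whose terms lie on the edges of a graph $\Gamma$. Let $\rho(\x)$ be the rank of the rows $\row(f)$ with $f\in\mathcal F$ and $f(\x)=0$. We will show that when $\Gamma$ is triangle-free, $\Ex\rho$ exceeds $|\mathcal F|/2$ by at most $1/4$ per edge.

Call an edge of $\Gamma$ {\it marked} if $\mathcal F$ contains a single on it, and {\it free} otherwise. On each marked edge choose one such single and call it the {\it marker} of the edge. For $f\in\mathcal F$, let $Z_f$ be the event that $f$ vanishes and so do the markers of all marked edges of $f$.

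Let $f$ be a star with terms $ab_1,\ldots,ab_k$. The vertex of $a$ is its {\it centre}, and the vertices of the $b_i$ are its {\it leaves}. A marker on an edge of $f$ contains either $a$ or $\bar a$. In the second case we call it {\it opposed} to $f$. Let $d$ be the number of opposed markers, put $\pi_f=2^{-d}$, and define the disjoint events
\[
X_f=\{a=0\text{ and all opposed markers vanish}\},\qquad Y_f=\{a=1,\ b_1=\cdots=b_k=0\}.
\]
When $a=0$, each opposed marker vanishes for exactly one value of its leaf variable, and the other markers on the edges of $f$ vanish automatically. Consequently
\begin{equation}\label{xy}
X_f\subseteq Z_f,\qquad\Pr(X_f)=2^{-d-1},\qquad\Pr(Y_f)=2^{-k-1}=\varepsilon(f).
\end{equation}
If all markers on the edges of $f$ are opposed, then also $Y_f\subseteq Z_f$.

A star is {\it local at $e$} if $e$ is its only free edge. A local star is {\it full} if $d=k-1$, and {\it partial} if $d\leq k-2$. Put $W_f=X_f\cup Y_f$ for a full star and $W_f=X_f$ for a partial star. In both cases $W_f\subseteq Z_f$, and \eqref{xy} gives
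\begin{equation}\label{credit}
\Pr(W_f)-\varepsilon(f)\geq
\begin{cases}
\frac38\pi_f&\text{if $f$ is partial},\\[2pt]
\frac12\pi_f&\text{if $f$ is full}.
\end{cases}
\end{equation}
Note that $\pi_f\leq1/2$ for a full star. The next lemma bounds the union of the events $W_f$ at one edge.

\begin{lemma}\label{overlap}
Let $f_1,\ldots,f_s$ be local stars at the free edge $uv$. Suppose that no vertex is a leaf both of one of these stars with centre $u$ and of one with centre $v$. Then
\[
4\Pr\Big(\bigcup_iW_{f_i}\Big)\leq\frac14+\frac{15}8\sum_{f_i\text{ partial}}\pi_{f_i}+\frac52\sum_{f_i\text{ full}}\pi_{f_i}.
\]
\end{lemma}
\begin{proof}
Number the stars so that the partial ones come first. Write $X_i,Y_i,\pi_i$ for $X_{f_i},Y_{f_i},\pi_{f_i}$, and let $a_i$ be the centre literal of $f_i$. We call the four values $\omega$ of $(x_u,x_v)$ {\it quadrants}. For $0\leq i\leq s$, put
\begin{align*}
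R_i(\omega)&=\Pr(\text{none of }X_1,\ldots,X_i\text{ occurs}\mid\omega),\\
T_i&=\sum_\omega\big(1-R_i(\omega)\big)=4\Pr(X_1\cup\cdots\cup X_i).
\end{align*}

The event $X_i$ is possible only in the two quadrants $\omega_i^1,\omega_i^2$ where $a_i=0$. In each of them it has conditional probability $\pi_i$ and prescribes the values at some leaves $w\notin\{u,v\}$. By hypothesis, such a leaf is attached to only one of the two centres. Its prescribed value is determined by the marker on the edge joining it to that centre, and so does not depend on $i$.

After complementing leaf variables, all the $X_i$ are thus increasing events within each quadrant. Harris's inequality~\cite{harris} states that two increasing events of independent binary variables are nonnegatively correlated. Applying it to $X_i$ and $X_1\cup\cdots\cup X_{i-1}$ in each quadrant gives
\begin{equation}\label{step}
T_i-T_{i-1}\leq\pi_i\big(R_{i-1}(\omega_i^1)+R_{i-1}(\omega_i^2)\big)\leq2\pi_i.
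\end{equation}

Now let $f_i$ be full, say with centre $u$. The event $Y_i$ is possible in just one quadrant $\omega_i^3$, which differs from $\omega_i^1$ and $\omega_i^2$. There it has conditional probability $\pi_i$, and it depends only on leaves $w$ of $f_i$ for which the marker of $uw$ contains $\bar a_i$.

Consider an event $X_j$ that is possible in $\omega_i^3$. If $f_j$ has centre $u$, then $a_j=\bar a_i$, so in this quadrant $X_j$ depends only on leaves $w$ for which the marker of $uw$ contains $a_i$. If $f_j$ has centre $v$, it shares no leaf with $f_i$. Hence, given $\omega_i^3$, the event $Y_i$ is independent of $X_1\cup\cdots\cup X_{i-1}$, and
\begin{equation}\label{bonus}
U_i:=4\Pr\big(Y_i\setminus(X_1\cup\cdots\cup X_{i-1})\big)=\pi_iR_{i-1}(\omega_i^3)\leq\pi_i.
\end{equation}

Define
\[
g_i=\begin{cases}
T_i-T_{i-1}-\frac{15}8\pi_i&\text{if $f_i$ is partial},\\[2pt]
T_i-T_{i-1}+U_i-\frac52\pi_i&\text{if $f_i$ is full}.
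\end{cases}
\]
Since $4\Pr(\bigcup_iW_{f_i})\leq T_s+\sum_{f_i\text{ full}}U_i$, it is enough to prove that $\sum_ig_i\leq1/4$. By \eqref{step} and \eqref{bonus},
\begin{equation}\label{rates}
g_i\leq\frac{T_i-T_{i-1}}{16}\ \text{ if $f_i$ is partial},\qquad g_i\leq\frac{T_i-T_{i-1}}4\ \text{ if $f_i$ is full}.
\end{equation}
If no full star has $g_i>0$, then $\sum_ig_i\leq T_s/16\leq1/4$.

Otherwise let $f_i$ be the last full star with $g_i>0$. All later stars are full and have $g_j\leq0$. Each event $X_j$ is invariant under flipping one of $x_u,x_v$, namely the one that is not at the centre of $f_j$. Therefore the value of $1-R_{i-1}$ at any quadrant is at most the sum of its values at the two adjacent quadrants. In particular, its values at any three quadrants add up to at least $T_{i-1}/2$. Using \eqref{step} and \eqref{bonus} again, we get
\[
0<g_i\leq\pi_i\Big(R_{i-1}(\omega_i^1)+R_{i-1}(\omega_i^2)+R_{i-1}(\omega_i^3)-\frac52\Big)\leq\pi_i\,\frac{1-T_{i-1}}2.
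\]
As $\pi_i\leq1/2$, this gives $g_i\leq(1-T_{i-1})/4$. By \eqref{rates}, $\sum_{j<i}g_j\leq T_{i-1}/4$. Adding these two bounds completes the proof.
\end{proof}

\begin{lemma}\label{rank}
Let $\Gamma$ have $M_1$ marked edges and $M_2$ free edges. Then
\begin{equation}\label{rank1}
\Ex\rho\leq\frac{|\mathcal F|}2+\frac{M_1}4+\kappa M_2,
\end{equation}
where $\kappa=1/4$ if $\Gamma$ is triangle-free and $\kappa=3/10$ otherwise. In both cases,
\begin{equation}\label{rank2}
\Ex\rho\leq\frac{5|\mathcal F|}8+\frac{M_1}8.
\end{equation}
\end{lemma}
\begin{proof}
Let $\mathcal F'$ be $\mathcal F$ with the $M_1$ markers removed. Each marker vanishes with probability $3/4$. A single in $\mathcal F'$ can add to the rank of the vanishing markers only when the marker on its edge does not vanish, which has probability $1/4$. A star or a pair vanishes with probability at most $5/8$. Hence $\Ex\rho\leq\frac34M_1+\frac58|\mathcal F'|$, which is \eqref{rank2}.

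To prove \eqref{rank1}, let $W_e$ be the union of the events $W_f$ over the local stars at a free edge $e$. Toss one coin, independently of $\x$, that shows heads with probability $1/5$. Define a random set $D$ of edges as follows. A marked edge belongs to $D$ if its marker vanishes. A free edge $e$ belongs to $D$ if $W_e$ occurs or the coin shows heads.

Call $f$ {\it absorbed} if $f(\x)=0$ and all edges of $f$ belong to $D$. The rows of the absorbed functions have rank at most $|D|$. Thus $\rho$ is at most $|D|$ plus the number of functions that vanish without being absorbed. Every vanishing marker is absorbed, so
\begin{align}
\nonumber\Ex\rho&\leq\frac{3M_1}4+\sum_{e\text{ free}}\Big(\frac15+\frac45\Pr(W_e)\Big)+\sum_{f\in\mathcal F'}\big(\zeta(f)-\Pr(f\text{ absorbed})\big)\\
\label{main}&=\frac{|\mathcal F|}2+\frac{M_1}4+\frac{M_2}5+\frac45\sum_{e\text{ free}}\Pr(W_e)-\sum_{f\in\mathcal F'}\big(\Pr(f\text{ absorbed})-\varepsilon(f)\big).
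\end{align}

We claim that $\Pr(f\text{ absorbed})\geq\varepsilon(f)$ for every $f\in\mathcal F'$ that is not a local star. This probability is at least $\Pr(Z_f)$ if $f$ has no free edge, and it is always at least $\Pr(Z_f)/5$. There are four cases.
\begin{enumerate}
\item[(a)] $f$ is a single. Its edge is marked and $\Pr(Z_f)\geq1/2>\varepsilon(f)$.
\item[(b)] $f$ is a pair. The conditions that $Z_f$ imposes on the two edges are independent. Each holds with probability $3/4$ on a free edge and at least $1/2$ on a marked edge. With no free edge, $\Pr(Z_f)\geq1/4>1/16$. Otherwise $\Pr(Z_f)/5\geq3/40>1/16$.
\item[(c)] $f$ is a star with no free edge. Since $d\leq k$, \eqref{xy} gives $\Pr(Z_f)\geq\varepsilon(f)$.
\item[(d)] $f$ is a star with at least two free edges, so $d\leq k-2$. If $d\leq k-3$, then $\Pr(Z_f)\geq\Pr(X_f)\geq8\varepsilon(f)$. If $d=k-2$, then all markers on its edges are opposed, and $\Pr(Z_f)\geq\Pr(X_f)+\Pr(Y_f)=5\varepsilon(f)$.
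\end{enumerate}
This proves the claim.

A local star $f$ is absorbed whenever $W_f$ occurs. By \eqref{credit}, the last two sums of \eqref{main} together are therefore at most $\sum_{e\text{ free}}\Delta_e$, where
\[
\Delta_e=\frac15\Big(4\Pr(W_e)-\frac{15}8\sum_{f\text{ partial at }e}\pi_f-\frac52\sum_{f\text{ full at }e}\pi_f\Big).
\]
If $\Gamma$ is triangle-free, the ends of $e$ have no common neighbour, and Lemma~\ref{overlap} gives $\Delta_e\leq1/20$. In general, apply that lemma separately to the stars centred at each end of $e$ and add the results. This gives $\Delta_e\leq1/10$. Substituting in \eqref{main} proves \eqref{rank1}.
\end{proof}

\subsection{Edges outside triangles, and aggregations}

\begin{theorem}\label{three}
If $N_0$ edges of $G$ lie in no triangle, then every vertex model has size at least $3N_0/2$.
\end{theorem}
\begin{proof}
Let $E_0$ be the set of these edges. By \eqref{span}, at every binary $\x$ the rows of the vanishing functions, restricted to $E_0$, have rank $N_0$. Discard the functions whose restricted row is zero. A function with $\zeta(f)\leq1/2$ contributes at most $1/2$ to the expected rank.

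Let $f$ be one of the remaining functions. Apply Lemma~\ref{peel} successively to its edges in $E_0$. This is possible because each remainder $h$ satisfies $0\leq h\leq f$, and hence $\zeta(h)>1/2$. We obtain $f=f'+h$, where $h\geq0$ and $f'$ is a posiform on $E_0$ whose row is the restriction of $\row(f)$ to $E_0$. The posiform $f'$ vanishes wherever $f$ does. Thus it is heavy, and replacing $f$ by $f'$ does not decrease the restricted rank at any point.

The graph $(V,E_0)$ is triangle-free. Applying \eqref{rank1} to the posiforms $f'$ gives $N_0\leq m/2+N_0/4$, and the result follows.
\end{proof}

\begin{theorem}\label{agg}
For every graph $G$, a vertex model that is an aggregation has size at least $22N/15$.
\end{theorem}
\begin{proof}
Every nonzero function $f_k(\x)$ is now a posiform. Apply Lemma~\ref{rank} with $\Gamma=G$ to the heavy ones. Each of the others contributes at most $1/2$ to the expected rank. By \eqref{span} and $M_2=N-M_1$, inequalities \eqref{rank1} and \eqref{rank2} yield
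\[
N\leq\frac m2+\frac{3N}{10}-\frac{M_1}{20}\qquad\text{and}\qquad N\leq\frac{5m}8+\frac{M_1}8.
\]
Five times the first inequality plus twice the second gives $\frac{11}2N\leq\frac{15}4m$.
\end{proof}

\section{Complete, triangle-free and random support graphs}
We now combine the upper and lower bounds.

\begin{corollary}\label{complete}
For the complete graph $K_n$ with $n\geq2$,
\[
\frac{2n(n-1)}3\leq\mu(K_n)\leq\frac{2n^2}3+\frac{7n}4
\qquad\text{and}\qquad
\frac{11n(n-1)}{15}\leq\mu_A(K_n)\leq\frac{3n^2}4+\frac{3n}2.
\]
\end{corollary}
\begin{proof}
The triples of distinct vertices with $i+j+k\equiv0\pmod n$ are edge-disjoint triangles. They cover every edge except the at most $n$ edges of the form $\{i,-2i\}$ modulo $n$. Theorem~\ref{upper} therefore applies with $\nu\geq(N-n)/3$ and gives the upper bounds. The lower bounds are Theorems~\ref{four} and~\ref{agg}.
\end{proof}

For example, let $n=99$, so that $N=4851$. GW has $19404$ inequalities, and GW($\alpha,\gamma+\delta$) with one variable per edge has $9900$. Since $99\equiv3\pmod 6$, a Steiner triple system partitions the edges into triangles, and BL then has $6666$ inequalities. No precise model has fewer than $6468$, and no precise aggregation has fewer than $7115$.

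Theorems~\ref{upper} and~\ref{three} give the next result, which covers bipartite QUBO in particular.

\begin{corollary}
If $G$ is triangle-free, then $\frac32N\leq\mu(G)\leq\mu_A(G)\leq\frac32N+\frac94n$.
\end{corollary}

\begin{corollary}
Let $G$ be the random graph on $n$ vertices with edge probability $p=p(n)$, with isolated vertices removed, and assume that $np\to\infty$. Then $\mu(G)/N$ converges in probability to $3/2$ if $np^2\to0$, and to $4/3$ if $np^2\to\infty$.
\end{corollary}
\begin{proof}
With high probability $N=(1+o(1))\binom n2p$, so $n=o(N)$. The expected number of edges that lie in a triangle is at most $\binom n2p\cdot np^2$. If $np^2\to0$, Markov's inequality gives $N_0=(1-o(1))N$ with high probability, and Theorems~\ref{upper} and~\ref{three} apply.

If $np^2\to\infty$, Kahn and Park~\cite[Theorem 1.7]{kp} show that with high probability $G$ has $(1-o(1))\binom n2p/3$ edge-disjoint triangles. The result then follows from Theorems~\ref{upper} and~\ref{four}.
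\end{proof}

Constraints \eqref{bl1} and \eqref{bl2} alone describe a product of simplices in the coordinates $s_e$, and they form a vertex model of size $N+|\mathcal S|$. Hence Theorem~\ref{four} is attained exactly whenever $E$ can be partitioned into triangles. Theorem~\ref{three} is attained exactly for every connected triangle-free graph with an even number of edges. For these graphs, a better lower bound on $\mu(G)$ would have to use more than the extreme point property.

\section*{Conclusion}
With one continuous variable per product and no auxiliary variables, the smallest precise linearization of QUBO has $\frac43N+O(n)$ inequalities on complete graphs and $\frac32N+O(n)$ on triangle-free graphs. Both values are attained by variants of the model of Punnen and Kaur, and one further inequality makes the LP bound at least as strong as the roof duality bound. Aggregation of the standard inequalities is optimal up to $O(n)$ on triangle-free graphs, but it loses a constant factor on complete graphs.

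We have not determined the $O(n)$ terms, nor where the constant for aggregations on complete graphs lies between $22/15$ and $3/2$. Our results count inequalities only. Solvers treat bounds more cheaply than other constraints, and we make no claim about running times.

\end{document}
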